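\documentclass[aps,pre]{revtex4}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent\emph{Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{How much can evanescent cavity fields improve the decoding of Sourlas codes?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Huang and Zhou observed that zero temperature decoding of Sourlas codes on the binary symmetric channel improves when warning propagation (WP) is replaced by evanescent cavity fields propagation (ECFP), which keeps track of the ground-state entropy. We study how large this improvement can be on arbitrary locally tree-like factor graphs. For flip rates $p<(2-\sqrt2)/4\simeq0.146$, we construct codes with rates arbitrarily close to Shannon's bound on which ECFP reaches an overlap arbitrarily close to one, while the overlap of WP stays arbitrarily close to zero. Both decoders start from zero fields, and the cutoff of ECFP is chosen together with the code. For $p\ge1/3$, if the evanescent fields start from zero, ECFP lowers the bit error of WP by at most a factor of three, whatever the code and the cutoff. As $p\to1/2$, the best rate at which either decoder, started from zero fields, can make the bit error arbitrarily small is asymptotically the fraction $2\pi\ln2/(\pi+2)\simeq0.847$ of Shannon's bound.
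\end{abstract}

\maketitle

\section{Introduction}

Data that are stored or transmitted must be protected against noise. The price of protection is measured by the code rate $R$, the number of message bits per transmitted bit. On the binary symmetric channel (BSC) with flip rate $p$, the bit error can be made arbitrarily small at every rate below Shannon's bound $R_c=1-H_2(p)$, and at no rate above it \cite{Shannon}. Here $H_2$ is the binary entropy. How close a given simple decoder can come to this bound is a separate question.

In a Sourlas code \cite{Sourlas} the message is a configuration of Ising spins and each transmitted bit is a product of some of them. Decoding is then a spin glass problem, and the bit error is smallest at the Nishimori temperature \cite{Rujan}. Replica calculations indicate that the ground state also attains Shannon's bound when the products are long \cite{KS99}, but they give no way of finding it. Mixing short and long products, and bringing them in by stages, helps iterative decoders to converge \cite{Kanter,Hat}.

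Huang and Zhou \cite{HZ} compared two iterative decoders at zero temperature. Warning propagation (WP) passes integer hard fields. Evanescent cavity fields propagation (ECFP) also passes their first order corrections in the temperature \cite{MZ,Franz}, and uses them to decide the bits whose hard field vanishes. With a cutoff on these corrections, ECFP did better than WP in simulations of regular codes of rate $1/2$, although it did not match decoding at the Nishimori temperature. The same paper asked when irregular Sourlas codes reach the channel capacity.

For belief propagation (BP) at the Nishimori temperature, much has been proved since. Spatially coupled parity-check codes reach capacity \cite{KRU}, and threshold saturation extends to Sourlas codes, also called low-density generator-matrix codes \cite{Kumar}. A cutoff on BP messages has been analyzed as a perturbation of that decoder \cite{KRI}. Degree distributions have been designed for decoders with hard messages \cite{Mohajer,Lechner}. We know of no result that bounds the gain of ECFP over WP, or that determines the best rate of either decoder.

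In this paper we show that the possible gain depends strongly on the noise. All results concern locally tree-like codes, with evanescent fields that are initially zero. For $p<(2-\sqrt2)/4$ the gain can be total: on suitable codes and with a suitable cutoff, ECFP started from zero fields approaches Shannon's bound, while WP recovers almost nothing (Theorem~\ref{th1}). This range contains every flip rate at which rate $1/2$ is possible. For $p\ge1/3$ no code gives a gain of more than a factor of three in bit error (Theorem~\ref{th2}). As $p\to1/2$ we find the best rate of both decoders from zero fields, by a bound and a matching construction. It is about $84.7\%$ of Shannon's bound (Theorem~\ref{th3}). The bounds allow any degrees and include spatially coupled graphs.

Section~\ref{sec_model} defines the decoders. Section~\ref{sec_CM} analyzes their cavity equations. The three theorems are stated, proved and discussed in Sec.~\ref{sec_res}, and Sec.~\ref{sec_con} lists what remains open.

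\section{Model}
\label{sec_model}

A code $G$ is a finite bipartite graph with $N$ bits and $M$ checks, and its rate is $R_G=N/M$. Check $a$ transmits $\prod_{i\in\partial a}\xi_i$, where $\boldsymbol\xi\in\{\pm1\}^N$ is the uniformly random message. Any degree $|\partial a|\ge1$ is allowed. The received value $J_a$ is flipped with probability $p\in(0,1/2)$, and we write
\[
\theta=1-2p .
\]
The decoders are gauge covariant, so we take $\xi_i=+1$ unless stated otherwise. The $J_a$ are then independent signs of mean $\theta$.

A bit sends a hard field $I\in\mathbb Z$ and an evanescent field $r\in\mathbb R$. The associated magnetization is $x=\sgn I$ if $I\ne0$, and $x=\tanh(r/2)$ if $I=0$. We use $\sgn0=0$. From the bit messages at time $t$, check $b$ computes its message $(u,v)$ at time $t$:
\begin{subequations}\label{check}
\begin{align}
u_{b\to i}&=J_b\prod_{j\in\partial b\setminus i}\sgn I_{j\to b},\\
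v_{b\to i}&=\begin{cases}
2\artanh\bigl(J_b\prod_{j\in\partial b\setminus i}x_{j\to b}\bigr), & u_{b\to i}=0,\\[3pt]
-u_{b\to i}\ln\bigl(1+\sum_{j\in\partial b\setminus i:\,|I_{j\to b}|=1}e^{-I_{j\to b}r_{j\to b}}\bigr), & u_{b\to i}\ne0 .
\end{cases}
\end{align}
\end{subequations}
The bit messages at time $t+1$ are
\begin{equation}\label{bit}
I_{i\to a}=\sum_{b\in\partial i\setminus a}u_{b\to i},\qquad
r_{i\to a}=\Bigl[\sum_{b\in\partial i\setminus a}v_{b\to i}\Bigr]_L .
\end{equation}
These are the ECFP equations of Ref.~\cite{HZ}. We implement the cutoff $L\in(0,\infty]$ used there as the truncation $[\,\cdot\,]_L$ to the interval $[-L,L]$.

The local fields $(I_i,r_i)$ are given by Eq.~(\ref{bit}) with sums over all of $\partial i$. WP outputs $\sgn I_i$. ECFP does the same when $I_i\ne0$, and outputs $\sgn r_i$ otherwise. In the \emph{zero start}, all bit messages at time $0$ are $(0,0)$. In a \emph{hard start}, they have $r=0$ and independent $I\in\{-1,0,1\}$ with nonnegative means. This models an initial bias towards the message, and it includes the zero start.

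As in the replica symmetric cavity method, all expectations are taken on the computation tree, where the messages entering a node are independent. Let $m_W(t)$ and $m_E(t)$ be the expected outputs of WP and ECFP at time $t$, averaged over the bits. The bit error is $(1-m)/2$ if undecided bits are guessed. These overlaps are exact for the actual decoder when the girth exceeds $4t$. Every finite graph has finite covers of arbitrarily large girth, which have the same rate and the same computation trees. Our constructions therefore give actual codes. Our bounds apply to all locally tree-like ensembles, with $N\to\infty$ taken before $t\to\infty$.

Let $R_W(p)$ be the supremum of the $R$ such that, for every $\epsilon>0$, some code of rate at least $R$ has $m_W(t)\ge1-\epsilon$ at some time from the zero start. Define $R_E(p)$ in the same way for ECFP, with a free choice of cutoff. Bit $i$ contributes $2P(I_i<0)+P(I_i=0)$ to $N(1-m_W)$, and at most twice this amount to $N(1-m_E)$. Hence
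\begin{equation}\label{trivial}
R_E(p)\ge R_W(p).
\end{equation}

For the zero start we also need a notion that depends only on the graph. All bit messages at time $0$ are called \emph{silent}. A check message is silent if at least one of its inputs is, and a later bit message is silent if all of its inputs are. A silent message equals $(0,0)$ for every value of the noise.

\section{Cavity Method}
\label{sec_CM}

\subsection{Two constructions of irregular codes}
\label{sec_constr}

\emph{Hierarchical codes.} Take a finite rooted tree in which every internal node $\tau$ has $Q$ children $\tau0,\dots,\tau(Q-1)$ and carries an integer $c_\tau\ge1$. The root is $\varnothing$, and $|\tau|$ is the depth of $\tau$. Split $M$ checks recursively into equal parts, so that $MQ^{-|\tau|}$ of them lie under $\tau$. We take $M$ to be divisible by all the numbers needed.

For each internal $\tau$ create $MQ^{-|\tau|-1}/c_\tau$ bits of type $\tau$. For each $j$, join each of these bits to $c_\tau$ checks under $\tau j$, called its \emph{group} $j$. Do this so that every check under $\tau$ contains exactly one bit of type $\tau$. The rate is
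\begin{equation}\label{rate}
R_G=\sum_{\tau\ \mathrm{internal}}\frac{Q^{-|\tau|-1}}{c_\tau}.
\end{equation}

Traverse the tree depth first, visiting children in increasing order. Let $\alpha_\tau<\omega_\tau$ be the times of entering and leaving $\tau$, numbered by distinct consecutive integers from $\alpha_\varnothing=1$. Group $j$ of a bit of type $\tau$ is \emph{finished} at time $t$ if $\omega_{\tau j}\le t$. Suppose that check $a$ lies in such a finished group. By the order of traversal, each other bit of $a$ falls under one of two cases.
\begin{itemize}
\item[(H1)] Its type $\sigma$ is an ancestor of $\tau$, and the path from $\sigma$ to $\tau$ begins with the child $\sigma k$. Then $a$ is in its group $k$, and its groups $0,\dots,k-1$ are finished at time $t-1$.
\item[(H2)] Its type is a descendant of $\tau$. Then all its groups are finished at time $t-1$.
\end{itemize}

\emph{Reference bits.} Take $\Delta$ disjoint copies of a code $G$, whose bits we call ordinary. For each check $a$ of $G$ add $n\ge2$ new message bits, called reference bits, and join each of them to all $\Delta$ copies of $a$. Each reference bit is also the root of its own tree-shaped code, called its \emph{source}. We keep $G$ and $n$ fixed and let $\Delta\to\infty$, with sources of size $o(\Delta)$. The rate then tends to $R_G$, and the fraction of ordinary bits tends to one.

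We compare this code with an \emph{ideal system}, in which the reference bits send prescribed values. Suppose that, up to time $t$, each message from a reference bit to a copied check takes its prescribed value with probability tending to one. Then the law of every message leaving a copied check at time $t$ converges in total variation to its ideal law. Indeed, the computation tree of that message, cut at the reference bits, has a size independent of $\Delta$.

\subsection{Finite temperature decoding}

BP at the Nishimori temperature is the iteration
\begin{equation}\label{BP}
v_{b\to i}=2\artanh\Bigl(\theta J_b\prod_{j\in\partial b\setminus i}\tanh\frac{r_{j\to b}}2\Bigr),\qquad
r_{i\to a}=\sum_{b\in\partial i\setminus a}v_{b\to i},
\end{equation}
started from $r=0$. We recall some standard facts \cite[Ch.~4]{MCT}. Each message is the log-likelihood ratio of a symmetric binary-input channel. Bits combine channels by an operation $\circledast$ and checks by an operation $\boxplus$. Both preserve the degradation order, to which the words ``at least as good as'' refer. The capacity $\cI$ satisfies
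\begin{equation}\label{dual}
\cI(y\circledast y')+\cI(y\boxplus y')=\cI(y)+\cI(y').
\end{equation}
The error probability of the $j$-fold combination $y^{\circledast j}$ is at most $(1-\cI(y)^2)^{j/2}$, by the Bhattacharyya bound and Ref.~\cite[Prop.~1]{Arikan}.

The magnetization $x=\tanh(r/2)$ obeys $\E x^{2l-1}=\E x^{2l}$ for $l\ge1$. The second moment is multiplicative under $\boxplus$ and cannot decrease under $\circledast$. Hence all odd moments of $x$ are positive whenever the message is not silent.

We need codes on which BP approaches capacity. That sparse codes can do so is known from spatial coupling \cite{KRU,Kumar}. We give a short direct proof of the form we use. It splits the channel recursively by the chain rule, as in polar coding \cite{Arikan}.

\begin{lemma}\label{lemBP}
For $0<R<R_c$ and $\epsilon>0$, there are a code of rate greater than $R$ and a time at which BP has overlap at least $1-\epsilon$.
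\end{lemma}

\begin{pf}
Choose $\theta'\in(0,\theta)$ and $\delta>0$ such that the BSC $y_\varnothing$ of flip rate $(1-\theta')/2$ has $\cI(y_\varnothing)>R+2\delta$. Put $y_{\tau j}=y_\tau\boxplus y_\tau^{\circledast j}$, where $y^{\circledast0}$ is the useless channel. Declare $\tau$ a leaf when $\cI(y_\tau)<\delta$ or $|\tau|=Q^2$. Let $G$ be the hierarchical code with all $c_\tau=1$.

For internal $\tau$, the channel $y_\tau^{\circledast(Q-1)}$ has error probability at most $\eta=(1-\delta^2)^{(Q-1)/2}$. Take $Q$ so large that
\[
\eta\le\min\{\epsilon/2,\,1/10\},\qquad \theta(1-2\eta)^{Q^2}\ge\theta',\qquad 2/Q<\delta .
\]

We claim that a check in a group that is finished at time $t$ sends to its bit of type $\tau$, at that time, a message at least as good as $y_\tau$. Use induction on $t$. A bit in case (H1) supplies a message at least as good as $y_\sigma^{\circledast k}$. A bit in case (H2) supplies one at least as good as a BSC of flip rate $\eta$. There are at most $Q^2$ bits of the second kind, so together with the channel noise they give a channel at least as good as $y_\varnothing$. Combining $y_\varnothing$ with the channels $y_\sigma^{\circledast k}$ by $\boxplus$ gives exactly $y_\tau$. This proves the claim. Once all groups are finished, the overlap is at least $1-2\eta$.

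For the rate, apply Eq.~(\ref{dual}) to $y_\tau$ and $y_\tau^{\circledast j}$, and average over $j$:
\[
\cI(y_\tau)-\frac1Q\sum_{j<Q}\cI(y_{\tau j})=\frac1Q\,\cI(y_\tau^{\circledast Q})\in\Bigl[\frac1{2Q},\frac1Q\Bigr].
\]
The lower end uses $1-H_2(1/10)>1/2$. Multiply by $Q^{-|\tau|}$ and sum over the internal nodes. By Eq.~(\ref{rate}),
\[
\tfrac12R_G\le\cI(y_\varnothing)-\sum_{\lambda\ \mathrm{leaf}}Q^{-|\lambda|}\cI(y_\lambda)\le R_G .
\]
In particular $R_G\le2$. The weights $Q^{-|\lambda|}$ form a probability distribution on the leaves, with mean depth $QR_G\le2Q$. The leaves of depth $Q^2$ therefore have total weight at most $2/Q$. Hence $R_G\ge\cI(y_\varnothing)-\delta-2/Q>R$.
\end{pf}

\subsection{Zero temperature decoding}
\label{sec_ZT}

A hard field is a sum $I=\sum_bu_b$ of independent variables in $\{-1,0,1\}$. We write
\[
\rho_b=P(u_b\ne0),\qquad \E u_b=\rho_bz_b,\qquad \Lambda=\sum_b\rho_b,\qquad \mu=\sum_b\rho_bz_b,
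\]
with $z_b=0$ if $\rho_b=0$. Given the set of nonzero terms, $\E\sgn I$ is nondecreasing in each of their biases $z_b$. It vanishes if all these biases vanish, and it is positive if one is positive and the others vanish. Induction with Eq.~(\ref{check}) gives two consequences. From a hard start, $0\le z_b\le\theta$ at all times. From the zero start, $\E u>0$ and $\E\sgn I>0$ for all messages that are not silent.

Let $\theta\le1/3$ and $\phi(z)=\mathrm{erf}(z/\sqrt2)$. The variance of $I$ lies between $(1-\theta^2)\Lambda$ and $\Lambda$. The Berry--Esseen theorem thus gives $\E\sgn I=\phi(\mu/\sqrt\Lambda)+O(\Lambda^{-1/2}+\theta^2)$ and $P(I=0)=O(\Lambda^{-1/2})$. So there is an absolute constant $c\ge1$ such that, with $\delta=c\sqrt\theta$,
\begin{equation}\label{BE}
\bigl|\E\sgn I-\phi(\mu/\sqrt\Lambda)\bigr|\le\delta/3,\qquad P(I=0)\le\delta/3\qquad\text{if }\Lambda\ge1/\theta .
\end{equation}

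We measure information by a quantity familiar from reconstruction on trees and from channel comparison \cite{EKPS,RP}. Undo the gauge, so that a message $Y$ is the output of a symmetric channel whose input is the bit $\xi$ on its edge. Put
\[
q(Y)=\E\bigl[\E(\xi\mid Y)^2\bigr].
\]
Applying a function to $Y$ cannot increase $q$. At a check and at a bit, respectively,
\begin{equation}\label{q}
q(J,Y_1,Y_2,\dots)=\theta^2\prod_jq(Y_j),\qquad
1-q(Y_1,Y_2,\dots)\ge\prod_b\bigl(1-q(Y_b)\bigr).
\end{equation}
The first relation holds because posterior means multiply at a check. For the second it suffices to treat two inputs, with posterior means $m_1,m_2$. Their joint law has density $1+m_1m_2$ with respect to the product of the marginals, and the combined posterior mean is $(m_1+m_2)/(1+m_1m_2)$. Averaging over the product law and using the symmetry $m_1\to-m_1$, we get
\[
1-q=\E\frac{(1-m_1^2)(1-m_2^2)}{1+m_1m_2}=\E\frac{(1-m_1^2)(1-m_2^2)}{1-m_1^2m_2^2}\ge\E(1-m_1^2)\,\E(1-m_2^2).
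\]

\begin{lemma}\label{lemWP}
As $\theta\to0$, $R_W(p)/\theta^2\to(1+2/\pi)^{-1}$.
\end{lemma}

\begin{pf}
Let $f(S)=\phi(\sqrt S)^2$ and $\Psi(X)=\int_0^{\max(X,0)}f^{-1}$. The function $\Psi$ is convex and nondecreasing. If $Z_1,Z_2$ are independent standard Gaussians, then $f$ is the distribution function of $\max(Z_1^2,Z_2^2)$. Therefore
\begin{equation}\label{area}
\Psi(1)=\int_0^\infty(1-f)=1+\tfrac12\,\E|Z_1-Z_2|\;\E|Z_1+Z_2|=1+\frac2\pi .
\end{equation}

\emph{Upper bound.} This is an area argument in the spirit of Ref.~\cite{AKB}, carried out on an arbitrary graph. Put $S=\sum_bq(u_b)=\sum_b\rho_bz_b^2$. We first show that
\begin{equation}\label{step}
q(\sgn I)\le f(S)+\delta .
\end{equation}
If $\Lambda<1/\theta$, Eq.~(\ref{q}) gives $q(\sgn I)\le S\le\theta^2\Lambda\le\delta$. Otherwise we use
\[
q(\sgn I)=\frac{(\E\sgn I)^2}{P(I\ne0)}\le(\E\sgn I)^2+P(I=0),
\]
together with Eq.~(\ref{BE}) and the Cauchy--Schwarz inequality $\mu^2\le\Lambda S$.

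For any code, define $X_i^0=0$ and
\[
S_i^t=\theta^2\sum_{a\in\partial i}\prod_{j\in\partial a\setminus i}X_j^t,\qquad X_i^{t+1}=\min\{1,f(S_i^t)+\delta\}.
\]
The recursion is monotone, so $X_i^t$ is nondecreasing in $t$. By Eqs.~(\ref{q}) and (\ref{step}), $X_i^t$ bounds $q(\sgn I)$ for every cavity or local field of $i$ at time $t$. In particular $N^{-1}\sum_iX_i^t\ge m_W(t)^2$.

Now set $\Phi^t=\theta^2\sum_a\prod_{j\in\partial a}X_j^t$, which lies in $[0,\theta^2M]$. Expanding the products gives
\[
\Phi^{t+1}-\Phi^t\ge\sum_iS_i^t\,(X_i^{t+1}-X_i^t)\ge\sum_i\bigl[\Psi(X_i^{t+1}-\delta)-\Psi(X_i^t-\delta)\bigr].
\]
The second step holds because $X_i^{t+1}-\delta\le f(S_i^t)$. Summing over time and applying Jensen's inequality, we obtain
\begin{equation}\label{tradeoff}
R_G\,\Psi\bigl(m_W(t)^2-\delta\bigr)\le\theta^2 .
\end{equation}
Hence $R_W\le\theta^2/\Psi(1-\delta)$ whenever $\delta<1$.

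\emph{Lower bound with a timetable.} As in cascaded decoding \cite{Kanter}, we first allow checks to be switched on by stages. Fix $\theta\le1/3$. Put $d_l=0$ for $l\le3$, and
\[
d_l=\max\Bigl\{0,\ \phi\bigl(\sqrt{\theta(l-3)}\bigr)-\delta,\ 1-2e^{-\theta(l-3)/2}\Bigr\}\qquad(l>3).
\]
This sequence is nondecreasing. For large $Q$ put $w=d_Q^{Q^2}$, $g_\varnothing=1$ and $g_{\tau j}=g_\tau d_j$. Declare $\tau$ a leaf when $g_\tau=0$ or $|\tau|=Q^2$. Let $G$ be the hierarchical code with
\[
c_\tau=\bigl\lceil1/(\theta w^2g_\tau^2)\bigr\rceil .
\]
Run WP with the checks under each leaf $\lambda$ kept silent before time $\alpha_\lambda$.

We claim that if a bit of type $\tau$ has $l$ finished groups at time $t$, then all its fields at time $t+1$ have $\E\sgn I\ge d_l$. Only $l>3$ needs proof, and we use induction on $t$. By (H1) and (H2), every check in a finished group has $\E u\ge\theta g_\tau w$. A cavity field omits one check, so $\mu\ge(l-1)c_\tau\theta g_\tau w$. At most $l+1$ groups have been entered, so at most $(l+1)c_\tau$ inputs are not silent. Thus
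\[
\frac{\mu^2}\Lambda\ge\frac{\mu^2}{(l+1)c_\tau}\ge\theta\,\frac{(l-1)^2}{l+1}\ge\theta(l-3),\qquad \Lambda\ge\frac\mu\theta\ge\frac1\theta .
\]
Equation~(\ref{BE}) gives the second entry in the definition of $d_l$. Hoeffding's inequality gives $P(I\le0)\le e^{-\theta(l-3)/2}$, and hence the third. This proves the claim, so the final overlap is at least $d_Q$.

Let $\nu=Q^{-1}\sum_{j<Q}d_j^2\le1-1/Q$. Since $c_\tau\le(1+\theta)/(\theta w^2g_\tau^2)$, Eq.~(\ref{rate}) gives
\[
R_G\ge\frac{\theta w^2}{(1+\theta)Q}\sum_{k<Q^2}\nu^k=\frac{\theta^2w^2(1-\nu^{Q^2})}{(1+\theta)\,\theta\sum_{j<Q}(1-d_j^2)} .
\]
As $Q\to\infty$ at fixed $\theta$, we have $d_Q\to1$, $w\to1$ and $\nu^{Q^2}\to0$.

\emph{Removing the timetable.} Take $\Delta=D^2$ copies of $G$, with two reference bits for each check of $G$. For a check under $\lambda$, each source consists of $D$ paths leaving the root. Each path has $\alpha_\lambda-1$ checks of degree two followed by one of degree one. It is silent towards the root before time $\alpha_\lambda-1$, and from then on it sends a sign of mean $\theta^{\alpha_\lambda}$.

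The two reference bits are silent towards the copied checks exactly at the times $t<\alpha_\lambda$, because until then each silences the messages from those checks to the other. In the ideal system they send $\sgn I=+1$ from time $\alpha_\lambda$ on. This system is WP with the timetable.

Suppose that the ideal values are taken with probability tending to one up to time $t$, as $D\to\infty$. Consider a message from a copied check to a reference bit at time $t$. Either it is silent in both systems, or its ideal mean is positive. In the second case its true mean converges to that positive value. In both cases the sum of $\Delta-1$ independent such messages is nonnegative with probability tending to one. For $t\ge\alpha_\lambda-1$ the sum from the source is positive with probability tending to one. This completes the induction. Plain WP on the enlarged code therefore has, in the limit, the rate and overlap found above. So
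\[
R_W\ge\frac{\theta^2}{(1+\theta)\,\theta\sum_{j\ge0}(1-d_j^2)} .
\]
Finally, $1-d_j^2\le4e^{-\theta(j-3)/2}$. Dominated convergence for the Riemann sum gives $\limsup_{\theta\to0}\theta\sum_j(1-d_j^2)\le\int_0^\infty(1-f)$, and Eq.~(\ref{area}) finishes the proof.
\end{pf}

\subsection{Evanescent fields at weak noise}

We now build a source that determines its root through entropy alone. Its basic element is a bit with one good check and one almost random check. The two conflict about half of the time, which cancels the hard field. The entropy always resolves the conflict in favor of the good check.

Assume $\theta^2>1/2$. Fix an integer $k\ge1$ and a number $\gamma$ such that
\begin{equation}\label{par}
s\equiv\frac{1+\theta^{k+2}}2<\gamma<\zeta^2,\qquad \zeta\equiv\theta\,\frac{k+1}{k+2}.
\end{equation}
This is possible because $s\to1/2$ and $\zeta\to\theta$ as $k\to\infty$.

\begin{lemma}\label{lemS}
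Let $L\ge\ln(1+k)$. For each $K$ there is a tree-shaped code with $O(K\gamma^{-K})$ nodes whose messages into the root, from the zero start, have the following properties. They are silent at times $0$ and $1$, and constant from time $2$ on. The probability that any of them has $u\ne0$ is at most $\delta_K=2(s/\gamma)^K$. From time $2$ on, the sum of their evanescent parts tends to $+\infty$ in probability as $K\to\infty$.
\end{lemma}

\begin{pf}
We describe three kinds of bit by the checks below them. All subtrees are disjoint.
\begin{itemize}
\item A \emph{simple bit} has one check of degree one. It sends $(J,0)$ upwards from time $1$.
\item A \emph{delay bit} has one check, which also contains a simple bit. It is silent at times $0$ and $1$. Afterwards it sends $I=\pm1$ with mean $\theta^2$.
\item A \emph{tie bit} has a check of degree one, with value $J$, and a second check that also contains $k$ simple bits.
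\end{itemize}
From time $1$, the second check of a tie bit sends $(u,-u\ln(1+k))$, where $u=\pm1$ has mean $\theta^{k+1}$. From time $2$ the tie bit therefore sends $(J+u,-u\ln(1+k))$. If $u=J$, which has probability $s$, then $I\ne0$ and $x=J$. Otherwise $I=0$ and $x=\kappa J$, with $\kappa=k/(k+2)$. Put $s'=\E[x;I\ne0]=(\theta+\theta^{k+1})/2\le s$. For odd $l$,
\[
\E x^l=s'+\kappa^l\,\frac{\theta-\theta^{k+1}}2\ge s',\qquad\text{and}\qquad \E x\ge\theta\,\frac{1+\kappa}2=\zeta .
\]

Give the root $D=\lceil\gamma^{-K}\rceil$ checks, each containing one delay bit and $K$ tie bits. The delay bits produce the stated timing. From time $2$, each check sends $u\ne0$ with probability $s^K$, and $Ds^K\le\delta_K$.

For one such check, let $W$ be the product of its coupling and its incoming magnetizations. For odd $l$,
\[
\E[W^l;u=0]=\theta^3\bigl[(\E x^l)^K-(s')^K\bigr]\ge0 .
\]
Let $\tilde v=2\artanh W$ if $u=0$, and $\tilde v=0$ otherwise. When $u=0$ we have $|W|\le\kappa$, so $|\tilde v|\le\ln(1+k)$. The power series of $\artanh$ has only odd terms, with positive coefficients. Hence, for large $K$,
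\[
\E\tilde v\ge2\theta^3(\zeta^K-s^K)\ge\theta^3\zeta^K .
\]
By Chebyshev's inequality, the sum of the $D$ independent copies of $\tilde v$ is at least $D\theta^3\zeta^K/2$, except with probability $O\bigl((\gamma/\zeta^2)^K\bigr)$. This lower bound diverges because $\gamma<\zeta$. The sum equals $\sum v$ except with probability $\delta_K$.
\end{pf}

\subsection{Evanescent fields at strong noise}

A tie bit carries information $q\ge\theta^2$, which exceeds the probability $s$ that its hard field is nonzero. We now show that this cannot happen at strong noise. By Eq.~(\ref{check}), a check ignores the evanescent field of an input with $|I|\ge2$. Define the \emph{visible part} $Y$ of a field to be $(I,r)$ if $|I|\le1$, and $(2\sgn I,0)$ otherwise. Check messages and decisions depend on fields only through their visible parts.

\begin{lemma}\label{lemI}
Let $\theta\le1/3$. For any code, cutoff and hard start, all cavity and local fields satisfy $q(Y)\le P(I\ne0)$ at all times.
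\end{lemma}

\begin{pf}
At time $0$ the output $(0,0)$ carries no information, so the bound holds. Suppose that it holds at time $t$. By Eq.~(\ref{q}), each check message has $q(u_b,v_b)\le\theta^2\rho_b\le\rho_b/9$. We must deduce $1-q(Y)\ge P(I=0)$ for the field built from these messages.

We have two lower bounds on $1-q(Y)$. Equation~(\ref{q}) gives
\begin{equation}\label{A}
1-q(Y)\ge\prod_b(1-\rho_b/9)\ge(8/9)^\Lambda .
\end{equation}
Keeping only the outputs $(\pm2,0)$ in $\E[1-\E(\xi\mid Y)^2]$ gives
\begin{equation}\label{B}
1-q(Y)\ge B\equiv\frac{4P_+P_-}{P_++P_-},\qquad P_\pm=P(\pm I\ge2),
\end{equation}
with $B=0$ if both probabilities vanish. The function $B(P_+,P_-)$ is concave and nondecreasing.

Condition on the set $A$ of indices with $u_b\ne0$. Let $B_A$ be the value of $B$ for the conditional law, and let $P_A=P(I=0\mid A)$. Then $B\ge\E B_A$. Recall that $0\le z_b\le1/3$. If $|A|$ is odd, then $P_A=0$. We also need the following four estimates.
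\begin{itemize}
\item For $|A|=2$, we have $P_A=(1-z_1z_2)/2\le1/2$ and
\[
P_A-B_A=\frac{z_1^2+z_2^2-2z_1^2z_2^2}{2(1+z_1z_2)}\le\frac19 .
\]
\item For $|A|=3$,
\[
B_A=\frac{(1-z_1^2)(1-z_2^2)(1-z_3^2)}{4(1+z_1z_2+z_1z_3+z_2z_3)}\ge\frac{32}{243}>\frac18 .
\]
\item For $|A|=5$, the conditional probabilities satisfy $P_+\ge3/16$ and $P_-\ge11/243$. So again $B_A>1/8$.
\item For $|A|=2l\ge4$, let $e_j$ be the conditional probability of exactly $j$ negative terms. It is proportional to the $j$th elementary symmetric polynomial in the odds $(1-z_b)/(1+z_b)\in[1/2,1]$. Hence
\[
\tfrac12(2l-j)e_j\le(j+1)e_{j+1}\le(2l-j)e_j .
\]
This gives $P_-\ge e_{l+1}+e_{l+2}\ge(\frac13+\frac1{24})P_A$ and $P_+\ge e_{l-1}+e_{l-2}\ge(\frac23+\frac16)P_A$. Thus $B_A\ge\frac{30}{29}P_A$ and $P_A\le1/2$.
\end{itemize}

Let $\pi_j=P(|A|=j)$, and suppose first that $\Lambda\le5.7$. Since $P_A\le1/2$ for nonempty $A$,
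\[
P(I=0)\le\frac{1+\pi_0}2\le\frac{1+e^{-\Lambda}}2\le(8/9)^\Lambda .
\]
The last inequality holds at $\Lambda=0$. It holds at $\Lambda=5.7$, where the left side is below $0.502$ and the right side is above $0.51$. It holds in between because $\ln(1+e^{-\Lambda})$ is convex. Equation~(\ref{A}) settles this case.

Now let $\Lambda>5.7$. By independence,
\[
(j+1)\pi_{j+1}=\sum_b\rho_b\,P(|A\setminus\{b\}|=j)\ge\E\Bigl[\sum_{b\notin A}\rho_b\,;\,|A|=j\Bigr]\ge(\Lambda-j)\pi_j .
\]
Combining this with the four estimates gives
\begin{align*}
B-P(I=0)&\ge\frac{\pi_3+\pi_5}8-\pi_0-\frac{\pi_2}9\\
&\ge\pi_2\left[\frac{\Lambda-2}{24}\Bigl(1+\frac{(\Lambda-3)(\Lambda-4)}{20}\Bigr)-\frac2{\Lambda(\Lambda-1)}-\frac19\right].
\end{align*}
The bracket increases with $\Lambda$, and at $\Lambda=5.7$ it exceeds $0.189-0.075-0.112>0$. Equation~(\ref{B}) completes the induction.
\end{pf}

\section{Results and Discussions}
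\label{sec_res}

\subsection{Weak noise}

\begin{theorem}\label{th1}
Let $0<p<(2-\sqrt2)/4$, $0<R<1-H_2(p)$ and $\epsilon>0$. There are a code of rate greater than $R$, a finite cutoff $L$ and a time $T$ such that, from the zero start,
\[
m_E(T)\ge1-\epsilon,\qquad\text{while}\qquad m_W(t)\le\epsilon\quad\text{for all }t .
\]
In particular $R_E(p)=1-H_2(p)$.
\end{theorem}

\begin{pf}
The condition on $p$ is $\theta^2>1/2$, so we may fix $k,s,\gamma$ as in Eq.~(\ref{par}). By Lemma~\ref{lemBP}, choose a code $G$ with $R_G>R$ on which BP has overlap at least $1-\epsilon/2$ at some time $T_0$. Let $C$ be its largest bit degree. For an integer $n\ge3$, define the cutoff by
\begin{equation}\label{thermo}
\tanh^n(L/2)=\theta .
\end{equation}
Since $L\to\infty$ with $n$, we can fix $n$ so that
\[
L\ge\ln(1+k),\qquad L\ge2C\artanh\theta,\qquad 3(s/\gamma)^{n-2}<1 .
\]
Take $\Delta=3^K$ copies of $G$, with $n$ reference bits for each check of $G$ and with the sources of Lemma~\ref{lemS}. These have size $o(\Delta)$ because $\gamma>1/2$. All limits below are for $K\to\infty$.

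\emph{Hard fields.} Let $\eta_t$ be the largest probability that a reference bit sends $I\ne0$ to a copied check at time $t$. A copied check can send $u\ne0$ to a reference bit only if the other $n-1$ reference bits send it nonzero hard fields. Therefore
\[
\eta_0=0,\qquad \eta_{t+1}\le\delta_K+3^K\eta_t^{\,n-1}.
\]
By the choice of $n$, we have $3^K(2\delta_K)^{n-1}\le\delta_K$ for large $K$. Then $\eta_t\le2\delta_K$ for all $t$. An ordinary bit thus has $I_i\ne0$ with probability at most $C(2\delta_K)^n$, and $\sup_tm_W(t)\to0$.

\emph{The ideal system.} The messages of the reference bits to the copied checks are silent exactly at times $0,1,2$. In the ideal system, let them equal $(0,L)$ from time $3$ on. The messages of the ordinary bits vanish up to time $3$. By Eq.~(\ref{thermo}), from that time each copied check sends to its ordinary bits $u=0$ and the value $v$ of Eq.~(\ref{BP}). Since $|v|\le2\artanh\theta$, the cutoff never acts on an ordinary bit. The ideal system is therefore BP on $G$ at the Nishimori temperature, delayed by three steps.

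\emph{Feedback.} We show by induction on time that each reference message takes its ideal value with probability tending to one. This is true up to time $2$. Assume it up to time $t\ge2$, and consider the message at time $t$ from a copy of check $a$ to one of its reference bits. If it is silent in the ideal system, it is silent in the true one. Otherwise its ideal evanescent part is
\[
2\artanh\Bigl(\theta^{(n-1)/n}J_a\prod_{j\in\partial a}x_{j\to a}\Bigr),
\]
where $\partial a$ is taken in $G$, and the $x_{j\to a}$ are independent BP magnetizations that are not silent. All their odd moments are positive, so this quantity has a positive mean.

The true law converges to the ideal one in total variation. By Eq.~(\ref{check}) and the cutoff, $|v|$ is bounded independently of $K$, so the true mean converges too. In either case, Chebyshev's inequality shows that the sum of $\Delta-1$ independent such terms is nonnegative with probability tending to one. The source adds at least $L$ with probability tending to one, and the hard field vanishes except with probability $2\delta_K$. The reference message at time $t+1$ is therefore $(0,L)$ with probability tending to one.

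It follows that $m_E(T_0+3)$ converges to the BP overlap of $G$. The rate converges to $R_G$, so a large $K$ gives the required code. The inequality $R_E\le R_c$ is Shannon's converse.
\end{pf}

In Ref.~\cite{HZ} the cutoff was introduced to stop evanescent fields from diverging. Here it sets a temperature. Each saturated reference bit weakens its checks by the factor $\tanh(L/2)$, and Eq.~(\ref{thermo}) tunes the product to the Nishimori value. The reference bits are unknown message bits, which the decoder treats like all others. No initial bias is needed, since the checks of degree one start the iteration.

At rate $1/2$, Shannon's bound is met at $p\simeq0.110$, inside the range of the theorem. There $k=20$ satisfies Eq.~(\ref{par}), with $s\simeq0.502$ and $\zeta^2\simeq0.554$. The codes are nevertheless far from practical. Their degrees are very large, and both the code and the cutoff depend on $p$, $R$ and $\epsilon$.

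\subsection{Strong noise}

\begin{theorem}\label{th2}
Let $1/3\le p<1/2$. For every code, every cutoff $L\in(0,\infty]$, every hard start and every time,
\[
m_E-m_W\le1-m_E^2,\qquad\text{and hence}\qquad 1-m_W\le3(1-m_E).
\]
In particular $R_E(p)=R_W(p)$.
\end{theorem}

\begin{pf}
Let $m_i$ be the expected ECFP output at bit $i$. This output is a function of the visible part $Y_i$ of the local field. The Cauchy--Schwarz inequality and Lemma~\ref{lemI} give
\[
m_i^2\le q(Y_i)\le1-P(I_i=0).
\]
The two decoders differ only when $I_i=0$, and then by at most one. Averaging over the bits,
\[
m_E-m_W\le\frac1N\sum_iP(I_i=0)\le1-\frac1N\sum_im_i^2\le1-m_E^2 .
\]
Thus $1-m_W\le(1-m_E)(2+m_E)\le3(1-m_E)$. Together with Eq.~(\ref{trivial}), this gives $R_E=R_W$.
\end{pf}

\begin{theorem}\label{th3}
The best rates of the two decoders from the zero start satisfy
\[
\lim_{p\to1/2}\frac{R_E(p)}{1-H_2(p)}=\lim_{p\to1/2}\frac{R_W(p)}{1-H_2(p)}=\frac{2\pi\ln2}{\pi+2}=0.8470\ldots
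\]
\end{theorem}

\begin{pf}
Combine Theorem~\ref{th2}, Lemma~\ref{lemWP} and the expansion $1-H_2(p)=\theta^2/(2\ln2)+O(\theta^4)$.
\end{pf}

On a very noisy channel, then, no choice of degrees, spatial coupling or cutoff brings ECFP from the zero start to Shannon's bound on tree-like codes. The loss is due to the decoder, since Lemma~\ref{lemBP} holds for every $p$. Equation~(\ref{tradeoff}) and Theorem~\ref{th2} also bound the rate when a nonzero bit error is tolerated.

The two regimes can be read as statements about ground states. On a finite tree with no cutoff, the iteration converges to the exact fields. Then $I_i=0$ means that spin $i$ takes both values among the ground states, and in that case $e^{r_i}$ is the ratio of the two counts. For $p<(2-\sqrt2)/4$, Lemma~\ref{lemS} gives trees whose root is, with high probability, not frozen and yet correct in nearly all ground states. For $p\ge1/3$, Lemma~\ref{lemI} rules this out on every tree: if the majority of ground states recovers a spin with high probability, then that spin is frozen with high probability.

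\section{Conclusions and Future Perspectives}
\label{sec_con}

We have examined how much the entropic correction of Ref.~\cite{HZ} can contribute on locally tree-like Sourlas codes, when the evanescent fields start from zero. For $p<(2-\sqrt2)/4$, with a suitable code and cutoff, these fields can carry almost the whole message at rates approaching Shannon's bound. For $p\ge1/3$ they lower the bit error by at most a factor of three and leave the best rate unchanged. From the zero start, that rate is asymptotically the fraction $2\pi\ln2/(\pi+2)$ of Shannon's bound as $p\to1/2$.

We have not settled the range $(2-\sqrt2)/4\le p<1/3$, and we do not claim that either endpoint or the factor three is optimal. It would be interesting to know whether a single critical flip rate separates the two regimes. The exact value of $R_E(p)$ at a fixed $p\ge1/3$ is also open. Finally, Theorem~\ref{th1} uses a tuned cutoff, and we do not know whether it remains true with a fixed cutoff or with none.

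\end{document}
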